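# The Limits of the Perimeter Law in Wasserstein Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein smoothing, due to Levine and Feizi (2020), certifies image classifiers by adding independent noise to the flows between adjacent pixels. Its authors attribute its advantage over pixel noise to a perimeter law: the total intensity of a $k\times k$ patch receives variance $4k\sigma^2$ rather than $k^2\sigma^2$. We determine how far this law can be improved. For square patches, correlated flow noise lowers the variance to $O(\sigma^2\log^2k)$ and enlarges the certified radius by a factor of order $\sqrt k/\log k$. This is optimal. For discs, only a constant factor can be gained. Both facts follow from one formula, which gives the optimal radius for any finite family of convex regions of bounded eccentricity in terms of the areas of their caps one pixel deep. For radii up to order $k^{-2}$, our lower bounds hold for input-dependent and non-additive smoothing, with arbitrary base classifiers.

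## 1 Introduction

A Wasserstein adversarial attack moves intensity between pixels and pays for the distance moved (Wong et al., 2019). Levine and Feizi (2020) gave the first certified defence against it, by performing randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) with Laplace noise in the flow domain. Wegel et al. (2021) later used the same domain for verification.

To explain why flow noise helps, Levine and Feizi consider the total intensity of a patch. Flows inside the patch cancel, so the variance of this feature is proportional to the perimeter. We ask whether another scheme can certify the same radius while disturbing such features less. As in a convolutional pooling layer, one scheme must serve all translates of the patch.

The known limits on smoothing for $L_p$ threats concern additive noise and bound its overall size (Yang et al., 2020; Blum et al., 2020). The work closest to ours is in differential privacy. There, Gaussian noise is shaped by a matrix factorization (Nikolov et al., 2013), and our construction is an instance of that mechanism. For a convolution, the optimal mean squared error is determined up to logarithmic factors by the $L_1$ norm of the Fourier transform of the filter (Fawaz et al., 2013). Edmonds et al. (2020) prove constant-factor optimality of factorization in mean squared error, for additive noise and, at high accuracy, for all mechanisms.

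Those lower bounds do not limit a smoothed classifier. Its base classifier reports only which side of a threshold a feature lies on, and may be wrong a quarter of the time. We prove a lower bound under this much weaker requirement.

Contrasts between flat and curved boundaries are classical for Lebesgue constants (Liflyand, 2006) and in discrepancy theory. In the latter, short chords are used to control the Fourier transform of a convex body (Podkorytov, 1991; Brandolini and Travaglini, 2022; Beretti, 2024). We borrow that idea to prove a two-sided estimate that holds on the pixel grid, uniformly over whole families of shapes.

Our contributions are as follows:

- For every finite family of linear features, we determine the best radius over all smoothing schemes and base classifiers, up to an absolute constant, when the radius is small (Theorem 1).
- For convex pooling regions, we express this optimum through cap areas, with no logarithmic loss (Theorem 2).
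- We characterize the convex shapes for which the perimeter law is optimal (Corollary 3).

## 2 Background

An *image* is a probability vector $x$ on the $n\times n$ grid, where $n\ge2$. Let $\mathcal E$ be the set of edges $(v,v+e_j)$, $j=1,2$. A flow $\delta\in\mathbb R^{\mathcal E}$ changes $x$ to $x+D\delta$, where $D$ maps the unit flow on $(v,v')$ to $\mathbf 1_{v'}-\mathbf 1_v$. By Lemma 1 of Levine and Feizi (2020), the 1-Wasserstein distance with $L_1$ ground metric is

$$W_1(x,x')=\min\{\|\delta\|_1:\ x'=x+D\delta\}.$$

A *smoothing scheme* assigns to each image $x$ a distribution $K(x)$ on some measurable space. It is *additive* if $K(x)$ is the law of $x+Z$ for a fixed noise $Z$. A *base classifier* is any measurable function $f$ from that space to $[0,1]$, and its *score* at $x$ is $\mathbb E_{K(x)}f$.

**Definition 2.1.** A scheme *has radius $\rho$* if, for all images $x,x'$,

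$$\mathrm{TV}(K(x),K(x'))\le W_1(x,x')/(4\rho).$$

A score $p>1/2$ then certifies all distances below $4\rho(p-1/2)$, which equals $\rho$ at $p=3/4$.

Conversely, a scheme that offers this certificate for every base classifier has radius $\rho/2$. Indeed, if an event $U$ has probabilities $P>P'$ at $x,x'$, then $f=(1+\mathbf 1_U-P')/2$ has scores $(1+P-P')/2$ and $1/2$. (Scale $f$ down slightly to break the tie.) The definition therefore covers the certificate $\frac{\sigma}{2\sqrt2}\log\frac p{1-p}$ of Levine and Feizi, as well as the usual Gaussian and uniform certificates.

A *feature* is a vector $a\in\mathbb R^{n\times n}$, with value $\langle a,x\rangle$ and gradient $\nabla a=D^{T}a$.

**Definition 2.2.** A scheme *resolves* a family $\mathcal A$ of features *at margin $\varepsilon>0$* if, for every $a\in\mathcal A$ and $\tau\in\mathbb R$, some base classifier $f_{a,\tau}$ has score at least $3/4$ whenever $\langle a,x\rangle\ge\tau+\varepsilon$, and at most $1/4$ whenever $\langle a,x\rangle\le\tau-\varepsilon$. We write $\rho^*(\varepsilon)$ for the supremum of the radii of such schemes.

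Throughout, $c$ and $C$ denote positive constants, which are absolute unless subscripted. The symbol $\asymp$ denotes equality up to constant factors.

## 3 Optimal Robustness Certificates

We first record the performance of the original scheme, allowing it any base classifier.

**Lemma 1.** *Independent Laplace flow noise of standard deviation $\sigma$ has radius $\sigma/\sqrt8$, and has no radius above $\sqrt3\sigma$. It resolves a nonconstant feature $a$ at margin $2\sigma\|\nabla a\|_2$. If it resolves $a$ at a margin $\varepsilon\le\|\nabla a\|_2^2/(2\|\nabla a\|_1)$, then $\varepsilon\ge\sigma\|\nabla a\|_2/\sqrt8$.*

For $k\times k$ patches, its best radius is therefore of order $\varepsilon/\sqrt k$ at every margin $\varepsilon\le1/2$.

**Definition 3.1.** For a finite family $\mathcal A$, let $A$ be the matrix with rows $\nabla a$. Let $\Gamma=\gamma_2(A)$ be its factorization norm: the least number such that $A_{ae}=\langle p_a,q_e\rangle$ for some vectors with $\|p_a\|_2\le\Gamma$ and $\|q_e\|_2\le1$.

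**Theorem 1.** *Suppose that $\Gamma>0$, and let $\rho>0$.*

*(a) There is Gaussian flow noise of radius $\rho$ that resolves $\mathcal A$ at margin $2\rho\Gamma$. Its covariance is at most $\frac{16}\pi\rho^2I$, and each feature in $\mathcal A$ has variance at most $\frac{16}\pi\rho^2\Gamma^2$.*

*(b) Under every additive scheme of radius $\rho$, some feature in $\mathcal A$ has variance at least $\frac43\rho^2\Gamma^2$.*

*(c) If any scheme of radius $\rho$ resolves $\mathcal A$ at margin $\varepsilon$, then*

$$\varepsilon\ge c\,\Gamma\min\{\rho,n^{-2}\}.$$

Parts (a) and (b) adapt the privacy arguments cited above. Part (c) is the new lower bound.

We now turn to regions. Identify pixel $v\in\{1,\dots,n\}^2$ with the tile $Q_v=v+[-1,0]^2$. A *region* $\Omega$ is a compact convex set with nonempty interior. Its feature $a_\Omega(v)=\operatorname{area}(\Omega\cap Q_v)$ measures the total intensity in $\Omega$. We call $\Omega$ *$\alpha$-round* if it contains a disc of some radius $r\ge1$ and lies in the concentric disc of radius $\alpha r$.

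Fix integers $k\ge2$ and $n\ge2k$, and a finite family $\mathcal F$ of regions in $[0,k]^2$. We take $\mathcal A$ to consist of the features of all translates $\Omega+z$, with $\Omega\in\mathcal F$ and $z\in\{0,\dots,n-k\}^2$.

**Definition 3.2.** Identify angles $\theta$ with unit vectors. The *depth* of a point $p$ and the *cap area* of $\Omega$ are

$$\operatorname{dep}_\theta(p)=\max_{q\in\Omega}q\cdot\theta-p\cdot\theta,\qquad \lambda_\Omega(\theta)=\operatorname{area}\{p\in\Omega:\operatorname{dep}_\theta(p)\le1\}.$$

Let $S_\Omega$ be the measure that assigns to a set of directions the length of boundary whose outer normal lies in that set. Write $S_\Omega(\theta,t)=S_\Omega([\theta-t,\theta+t])$. The *run length* is $\ell_\Omega(\theta)=1/t_\Omega(\theta)$, where

$$t_\Omega(\theta)=\sup\{t\in(0,1]:\ t\,S_\Omega(\theta,t)\le1\}.$$

With $\mu$ ranging over probability vectors on $\mathcal F$, put

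$$\Lambda=\max_\mu\int_0^{2\pi}\Big(\sum_\Omega\mu_\Omega\lambda_\Omega(\theta)^2\Big)^{1/2}d\theta.$$

Define $\Lambda'$ in the same way, with $\ell_\Omega$ in place of $\lambda_\Omega$.

For a single shape, $\Lambda$ is $2\pi$ times the mean cap area.

**Theorem 2.** *Every family $\mathcal F$ satisfies $c\Lambda\le\Gamma\le C\Lambda'$. If its regions are $\alpha$-round, then $\Lambda'\le C_\alpha\Lambda$, so that $\Gamma\asymp_\alpha\Lambda\asymp_\alpha\Lambda'$.*

**Corollary 1.** *For a family of $\alpha$-round regions, $\rho^*(\varepsilon)\ge c_\alpha\varepsilon/\Lambda$ at every margin, and*

$$\rho^*(\varepsilon)\asymp_\alpha\varepsilon/\Lambda\qquad\text{whenever }\varepsilon\le c\Lambda/k^2.$$

*For every $\rho$, the least worst-case feature variance among additive schemes of radius $\rho$ is $\asymp_\alpha\rho^2\Lambda^2$.*

The constants do not depend on $n$, on $k$, or on the number of shapes. The restriction on $\varepsilon$ corresponds to radii $O(k^{-2})$, the cost of moving one pixel of a uniform $k\times k$ object by one step. The appendix contains the proofs.

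## 4 Intuition: One Side of a Square

This section is informal. The flow across one side of a square is a sum of $k$ consecutive edge flows, so consider a one-dimensional noise sequence with power spectrum $P(\xi)$. Hiding a change to one entry requires roughly $\int1/P\le\sigma^{-2}$. A window sum has variance roughly $\int P(\xi)\min\{k,1/|\xi|\}^2d\xi$.

White noise gives $\sigma^2k$. By Cauchy–Schwarz, the best spectrum gives

$$\sigma^2\Big(\int\min\{k,1/|\xi|\}\,d\xi\Big)^2\asymp\sigma^2\log^2k.$$

The saving is possible because a straight side is sensitive to few frequencies, so the noise can be moved to the others.

In the plane, $\lambda_\Omega(\theta)$ measures sensitivity to waves in direction $\theta$. For a square it is about $\min\{k,1/d\}$, where $d$ is the angle to the nearest axis. For a disc it is about $\sqrt k$ in every direction. Independent flow noise pays $\int\lambda^2\asymp k$ in both cases, while optimal noise pays $(\int\lambda)^2$. A disc is equally sensitive in all directions, so moving the noise does not help.

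## 5 Practical Smoothing Scheme

The Gram matrix $G=(\langle q_e,q_{e'}\rangle)$ of an optimal factorization can be approximated in polynomial time by semidefinite programming. The noise in Theorem 1(a) is

$$\delta\sim\mathcal N\big(0,\ 2\sigma^2(I+G)^{-1}\big),\qquad\sigma=\rho\sqrt{8/\pi}.\tag{1}$$

The base classifier receives $x+D\delta$, as in the original scheme. After whitening, a flow $\delta'$ has Euclidean length at most $\|\delta'\|_1/\sigma$. The Gaussian certificate and sampling procedure of Cohen et al. (2019) therefore apply: a score $p$ certifies Wasserstein distances below $\sigma\Phi^{-1}(p)$, where $\Phi$ is the normal distribution function.

Features outside $\mathcal A$ do not suffer. To certify $\rho$ at score $3/4$, the formula of Levine and Feizi needs flow variance $8\rho^2/\log^23>6.6\rho^2$. The covariance in (1) is at most $5.1\rho^2I$, so no linear feature has larger variance.

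## 6 Comparison to Laplace Flow Smoothing

**Corollary 2.** *Let $k\ge4$. For each family below, the best radius of Laplace flow noise is $\asymp\varepsilon/\sqrt k$ when $\varepsilon\le c$. The optimal radius is at least $\varepsilon/(2\Gamma)$, and is $\asymp\varepsilon/\Gamma$ when $\varepsilon\le c\Gamma/k^2$.*

| Regions (with all translates) | Order of $\Gamma$ |
|---|---|
| The $k\times k$ square | $\log k$ |
| All pixel rectangles with sides at most $k$ | $\log k$ |
| A regular $m$-gon of circumradius $k/2$, $3\le m\le\sqrt k$ | $m\log(2+k/m^2)$ |
| A square of side $k/2$, rotated by all multiples of $\pi/(2m)$, $1\le m\le k$ | $\sqrt m\,\log(2+k/m)$ |
| The disc of diameter $k$ | $\sqrt k$ |

The original scheme thus loses a factor $\sqrt k/\log k$ on the example that motivated it. It is optimal up to a constant for discs, and for squares once $k$ equally spaced orientations must be served. For large copies of a fixed shape, there is an exact criterion.

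**Corollary 3.** *Fix a region $\Omega\subset[0,1]^2$. Let $R(\theta)$ be the density of the absolutely continuous part of $S_\Omega$, that is, its radius of curvature. For $\mathcal F=\{k\Omega\}$,*

$$\lim_{k\to\infty}\frac{\Lambda'}{\sqrt k}=\int_0^{2\pi}\sqrt{2R(\theta)}\,d\theta.$$

*At the margins of Corollary 1, the ratio of the optimal radius to the best radius of Laplace flow noise stays bounded if $R>0$ on a set of positive measure. Otherwise it tends to infinity.*

## 7 Conclusion

For convex pooling regions of bounded eccentricity, the best Wasserstein certificate is governed by cap areas. Independent flow noise attains it, up to a constant, when the boundary is curved, and is polynomially worse on square patches. We have not optimized the constants or run experiments. The optimum over all schemes at radii above $k^{-2}$ remains open.

## A Proofs

Write $\circ$ for the entrywise product and $\|\cdot\|$ for the operator norm. We use the classical identity

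$$\gamma_2(A)=\max_{\|B\|\le1}\|A\circ B\|\tag{2}$$

(see Lee et al., 2008). We also use the Hardy–Littlewood theorem on the circle: the maximal operator is bounded on $L^2$ and maps finite measures to weak $L^1$.

### A.1 Proof of Theorem 1

**Part (a).** Use the noise (1). The diagonal entries of $(I+G)/2$ are at most $1$. By the triangle inequality, a flow $\delta'$ has whitened length at most $\|\delta'\|_1/\sigma$. Standard Gaussians whose means are at distance $s$ have total variation distance at most $s/\sqrt{2\pi}$. Hence

$$\mathrm{TV}(K(x),K(x'))\le\frac{W_1(x,x')}{\sigma\sqrt{2\pi}}=\frac{W_1(x,x')}{4\rho}.$$

The covariance is at most $2\sigma^2I=\frac{16}\pi\rho^2I$. If $V$ has columns $q_e$, the variance of feature $a$ is

$$2\sigma^2\,p_a^TV(I+V^TV)^{-1}V^Tp_a\le2\sigma^2\Gamma^2.$$

Since $\Phi^{-1}(3/4)\cdot4/\sqrt\pi<2$, thresholding the noisy feature resolves it at margin $2\rho\Gamma$.

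For the other two parts, put $M=A/\Gamma$. By (2), there are a matrix $B$ with $\|B\|\le1$ and a unit vector $u$ such that

$$d=(B\circ M)^Tu\in\mathbb R^{\mathcal E}$$

is a unit vector.

**Part (b).** We may assume that the variances are finite. Let $T_e=\sum_au_aB_{ae}\langle a,Z\rangle$. Moving a small mass $h$ along $e$, starting from the uniform image, shifts the corresponding statistic of the output by $h\Gamma d_e$.

Suppose that $d_e\ne0$. Comparing distribution functions shows that $T_e$ lies in any half-open interval of length $h\Gamma|d_e|$ with probability at most $h/(4\rho)$. So $T_e$ has a density bounded by $1/(4\rho\Gamma|d_e|)$. Under such a bound the uniform law has the least variance, which gives $\operatorname{Var}T_e\ge(4\rho\Gamma d_e)^2/12$. Since $\|B\|\le1$,

$$\tfrac43\rho^2\Gamma^2\le\sum_e\operatorname{Var}T_e\le\sum_au_a^2\operatorname{Var}\langle a,Z\rangle\le\max_a\operatorname{Var}\langle a,Z\rangle.$$

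**Part (c).** We follow the hypercube method of Assouad (1983). No estimator with bounded variance is available, so we build a bounded analytic substitute for the estimation error. Identity (2) will control its nonlinear terms.

*Step 1: a cube of images.* Let $h=\min\{\rho,n^{-2}\}/80$, and let $x_0$ be the uniform image. For $\omega\in\{0,1\}^{\mathcal E}$, put $x_\omega=x_0+hD\omega$. This is an image, because each pixel loses at most $2h$.

Let $P_\omega$ be the law of a tuple $y$ of $80$ independent samples from $K(x_\omega)$. If $\omega^e$ denotes $\omega$ with coordinate $e$ flipped, then

$$\mathrm{TV}(P_\omega,P_{\omega^e})\le80h/(4\rho)\le1/4.\tag{3}$$

Set $s_a(\tau,y)=1$ if the average of $f_{a,\varepsilon\lfloor\tau/\varepsilon\rfloor}$ over the samples exceeds $1/2$, and $s_a(\tau,y)=-1$ otherwise. This function is jointly measurable. If $|\langle a,x_\omega\rangle-\tau|\ge2\varepsilon$, Hoeffding's inequality shows that

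$$s_a(\tau,y)=\operatorname{sign}(\langle a,x_\omega\rangle-\tau)$$

except with $P_\omega$-probability at most $e^{-10}$.

*Step 2: smoothing over thresholds.* Let $L=10h\Gamma$, let $\zeta$ be an independent standard normal variable, and define

$$R_a(\tau,y)=\mathbb E_\zeta\,s_a(\tau+L\zeta,y).$$

Shifting $\zeta$ by $t$ multiplies its density by $e^{t\zeta-t^2/2}=\sum_j\mathrm{He}_j(\zeta)t^j/j!$. The Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(\zeta)^2=j!$, so this series converges in $L^2$. Therefore

$$R_a(\langle a,x_\omega\rangle+Lt,y)=\sum_{j\ge0}c_{a,j}t^j,\qquad c_{a,j}=\frac1{j!}\mathbb E_\zeta\big[s_a(\langle a,x_\omega\rangle+L\zeta,y)\,\mathrm{He}_j(\zeta)\big].$$

The coefficients depend on $(\omega,y)$ and satisfy $|c_{a,j}|\le1$.

For $y\sim P_\omega$, the value of $s_a$ in this expectation differs from $-\operatorname{sign}\zeta$ with probability at most

$$\beta:=e^{-10}+2\varepsilon/L.$$

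Replacing it by $-\operatorname{sign}\zeta$ would give $c_{a,0}=0$ and $c_{a,1}=-\kappa$, where $\kappa=\sqrt{2/\pi}$. By Cauchy–Schwarz in $\zeta$,

$$\mathbb E_{P_\omega}c_{a,0}^2\le4\beta,\qquad\mathbb E_{P_\omega}(c_{a,1}+\kappa)^2\le4\beta.\tag{4}$$

*Step 3: a statistic for each edge.* Define

$$T_e(\omega,y)=\sum_au_aB_{ae}R_a(\langle a,x_\omega\rangle,y).$$

By $\|B\|\le1$ and (4),

$$\mathbb E_{P_\omega}\sum_eT_e(\omega,y)^2\le4\beta.\tag{5}$$

Flipping $e$ changes $\langle a,x_\omega\rangle$ by $\chi_eLM_{ae}/10$, where $\chi_e=1-2\omega_e$. Thus, for every $y$,

$$\chi_e\big[T_e(\omega^e,y)-T_e(\omega,y)\big]=\sum_{j\ge1}\frac{\chi_e^{j+1}}{10^j}\sum_au_ac_{a,j}B_{ae}M_{ae}^j=:-\frac{\kappa d_e}{10}+r_e(\omega,y).\tag{6}$$

Since $\gamma_2(M)=1$, repeated use of (2) shows that each matrix $(B_{ae}M_{ae}^j)_{a,e}$ has norm at most $1$. The $j$th term in (6), viewed as a vector indexed by $e$, therefore has length at most $10^{-j}$. Separating the term $j=1$ gives

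$$\|r\|_2\le\frac1{10}\Big(\sum_au_a^2(c_{a,1}+\kappa)^2\Big)^{1/2}+\frac1{90},\qquad\mathbb E_{P_\omega}\|r\|_2^2\le0.08\beta+\frac2{8100}.\tag{7}$$

*Step 4: comparing neighbours.* Equation (6) implies

$$\frac{\kappa^2d_e^2}{300}\le T_e(\omega,y)^2+T_e(\omega^e,y)^2+r_e(\omega,y)^2.$$

Integrate against the measure $\min\{P_\omega,P_{\omega^e}\}$, whose mass is at least $3/4$ by (3). Bound this measure by $P_{\omega^e}$ in the middle term and by $P_\omega$ in the other two. Then average over uniform $\omega$ and sum over $e$. Since $\omega^e$ is also uniform, (5) and (7) give

$$\frac1{200\pi}\le8.08\beta+\frac2{8100}.$$

Hence $\beta>1.6\cdot10^{-4}$. As $e^{-10}<5\cdot10^{-5}$, we obtain

$$\varepsilon\ge\frac L{20000}=\frac{\Gamma\min\{\rho,n^{-2}\}}{160000}.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

A Laplace variable of standard deviation $\sigma$ and its shift by $t$ have total variation distance at most $|t|/(\sqrt2\sigma)$. Their relative entropy is $s+e^{-s}-1\le t^2/\sigma^2$, where $s=\sqrt2|t|/\sigma$.

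Summing the first bound over edges gives radius $\sigma/\sqrt8$. A single-pixel feature has $\Gamma=1$ and variance at most $4\sigma^2$, so Theorem 1(b) excludes radii above $\sqrt3\sigma$. Chebyshev's inequality gives resolution at margin $2\sigma\|\nabla a\|_2$.

For the last claim, take $\delta=2\varepsilon\nabla a/\|\nabla a\|_2^2$, so that $\|\delta\|_1\le1$. Form an image $x$ by placing mass $|\delta_e|$ at the endpoint from which each flow $\delta_e$ draws, and any remaining mass anywhere. Then $x'=x+D\delta$ is an image, and $\langle a,x'-x\rangle=2\varepsilon$. Resolution and Pinsker's inequality give

$$\frac12\le\mathrm{TV}(K(x),K(x'))\le\frac{\|\delta\|_2}{\sqrt2\sigma}=\frac{\sqrt2\,\varepsilon}{\sigma\|\nabla a\|_2}.\qquad\blacksquare$$

### A.3 Proof of Theorem 2: $\Gamma\ge c\Lambda$

We build a matrix for (2) from plane waves tangent to the regions. Let $\mu$ attain $\Lambda$, and put

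$$H=\Big(\sum_\Omega\mu_\Omega\lambda_\Omega^2\Big)^{1/2},\qquad u_\Omega=\sqrt{\mu_\Omega}\,\lambda_\Omega/H,$$

so that $\sum_\Omega u_\Omega(\theta)^2=1$. One of the four quarter circles centred on an axis direction, say $I$, has $\int_IH\ge\Lambda/4$. On $I$, one coordinate $\theta_j$ has constant sign and $|\theta_j|\ge1/\sqrt2$.

Fix a smooth, compactly supported function $g$ that is nonincreasing on $[-3,\infty)$, has $g'=-1$ on $[-3,4]$, and has $\int g=0$. A negative lobe to the left of $-3$ arranges the last condition. For $v\in\mathbb Z^2$, let

$$b_\Omega(v)=\int_Iu_\Omega(\theta)\,g(\operatorname{dep}_\theta(v))\,d\theta,$$

with depth taken relative to $\Omega$. We use only the rows $(\Omega,z)$ with $z\in\mathcal Z=\{1,\dots,n-k-1\}^2$, and the $N=n(n-1)$ columns $(v,v+e_j)$. Put $B_{(\Omega,z),v}=b_\Omega(v-z)$ there, and set all other entries to zero.

*The norm of $B$.* Fourier inversion for $g$, followed by polar coordinates, gives

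$$b_\Omega(v)=\int_{\mathbb R^2}m_\Omega(\xi)e^{-2\pi iv\cdot\xi}d\xi,\qquad m_\Omega(r\theta)=u_\Omega(\theta)\,\frac{\hat g(r)}{|r|}\,e^{2\pi ir\operatorname{dep}_\theta(0)}.$$

Here $\theta\in I$ and $r\in\mathbb R\setminus\{0\}$, and $m_\Omega$ vanishes elsewhere. Since $\hat g$ is a Schwartz function with $\hat g(0)=0$, the vector $(m_\Omega(\xi))_\Omega$ has length at most $C(1+|\xi|)^{-3}$. Its periodization over $\mathbb Z^2$ is therefore bounded, and has Fourier coefficients $(b_\Omega(v))_\Omega$.

By Plancherel's theorem, the infinite matrix $(b_\Omega(v-z))$ has norm at most $C$ from $\ell^2(\mathbb Z^2)$ to $\ell^2(\mathcal F\times\mathbb Z^2)$. Hence $\|B\|\le C$.

*The correlation with $A$.* Summation by parts gives

$$\sum_v\big(a_\Omega(v+e_j)-a_\Omega(v)\big)g(\operatorname{dep}_\theta(v))=\sum_va_\Omega(v)\big[g(\operatorname{dep}_\theta(v)+\theta_j)-g(\operatorname{dep}_\theta(v))\big].\tag{8}$$

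If $a_\Omega(v)>0$, then $\operatorname{dep}_\theta(v)\ge-2$. So every nonzero term on the right has the sign of $-\theta_j$. If $Q_v$ meets the cap, then also $\operatorname{dep}_\theta(v)\le3$, and the bracket equals $-\theta_j$. These pixels have total weight at least $\lambda_\Omega(\theta)$. Thus (8) has a fixed sign and magnitude at least $\lambda_\Omega(\theta)/\sqrt2$.

For $z\in\mathcal Z$, the translate $\Omega+z$ has zero weight on the border pixels, so every nonzero difference in (8) occurs on an edge of the grid. Pair $A\circ B$ with the unit vectors whose entries are $\sqrt{\mu_\Omega/|\mathcal Z|}$ and $1/\sqrt N$. Since $|\mathcal Z|\ge n^2/16$,

$$\|A\circ B\|\ge\sqrt{\frac{|\mathcal Z|}{2N}}\int_I\sum_\Omega\sqrt{\mu_\Omega}\,u_\Omega\lambda_\Omega\,d\theta=\sqrt{\frac{|\mathcal Z|}{2N}}\int_IH\ge c\Lambda.$$

Now apply (2). $\blacksquare$

### A.4 Proof of Theorem 2: $\Gamma\le C\Lambda'$ and $\Lambda'\le C_\alpha\Lambda$

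We omit the subscript $\Omega$ when the region is fixed. Let $F(\xi)=\int_\Omega e^{-2\pi ip\cdot\xi}dp$, and for $\eta>0$ let

$$\ell^{(\eta)}(\theta)=\inf_{0<t\le1}\{S(\theta,t)+\eta/t\}.$$

Part (i) below is a version of Podkorytov's estimate. Part (iii) supplies the extra decay needed to sum the high frequencies of the pixel tiles.

**Lemma 2.** *Every region has the following properties.*

*(i) For $r>0$, we have $r|F(r\theta)|\le C\big(\ell^{(1/r)}(\theta)+\ell^{(1/r)}(\theta+\pi)\big)$.*

*(ii) For $\eta\ge1$, we have $\ell^{(\eta)}\le2\eta\,\ell$.*

*(iii) The circle has a finite partition into arcs $J$ such that $\ell\ge1/(18|J|)$ on $J$, and $\int_J(\ell^{(\eta)})^2\le3\sqrt\eta/|J|$ for all $\eta\le1$.*

*(iv) If the region is $\alpha$-round, then $\ell\le C_\alpha\lambda$.*

*Proof.* (i) Let $\nu$ be the outer normal. By the divergence theorem,

$$2\pi r|F(r\theta)|=\Big|\int_{\partial\Omega}e^{-2\pi irp\cdot\theta}\,\theta\cdot\nu\Big|.$$

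Fix $t,t'\in(0,1]$. The boundary with normal within $t$ of $\theta$, or within $t'$ of $\theta+\pi$, contributes at most $S(\theta,t)+S(\theta+\pi,t')$.

The rest consists of at most two graphs of functions $\phi$ of the coordinate $s=p\cdot\theta$. On each, $\phi'$ is monotone and $|\phi'|\le1/t+1/t'$. Each graph contributes $|\int\phi'(s)e^{-2\pi irs}ds|$, which is at most $(1/t+1/t')/r$ by integration by parts. Take the infimum over $t,t'$.

(ii) For $t<t_\Omega(\theta)$ we have $S(\theta,t)\le1/t$. Let $t$ increase to $t_\Omega(\theta)$.

(iii) The function $t_\Omega$ is bounded away from zero because $S$ is finite. It is 1-Lipschitz because $S(\theta',t-|\theta-\theta'|)\le S(\theta,t)$ whenever $t>|\theta-\theta'|$.

Bisect the circle repeatedly, stopping at an arc $J$ as soon as $8|J|\le\min_Jt_\Omega$. The parent of $J$ has length $2|J|$ and contains a point where $t_\Omega<16|J|$. Hence $8|J|\le t_\Omega\le18|J|$ on $J$, which is the first claim.

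Let $3J$ be the concentric closed arc of triple length. For any $\theta\in J$,

$$S(3J)\le S(\theta,4|J|)\le1/(4|J|).$$

Take $t=\sqrt\eta\,|J|$ in the definition of $\ell^{(\eta)}$. By Fubini's theorem,

$$\int_JS(\theta,t)^2d\theta\le2t\,S(3J)^2\le\frac{\sqrt\eta}{8|J|}.$$

Also $\int_J(\eta/t)^2d\theta=\eta/|J|$. The second claim follows.

(iv) Centre the discs of radii $r$ and $\alpha r$ at the origin. Suppose first that $t_\Omega(\theta)\ge1/2$, so that $\ell\le2$. Shrink $\Omega$ by the ratio $1/(2\alpha r)$ about a point of $\Omega$ of depth zero. The copy has diameter at most $1$, so it lies in the cap. Hence $\lambda\ge\pi/(4\alpha^2)$.

Otherwise put $t=2t_\Omega(\theta)<1$, so that $S(\theta,t)>1/t$. The boundary arc with normals within $t$ of $\theta$ then contains a subarc of length $1/(2t)$ through a point of depth zero. Depth changes along it at rate at most $\sin t$, so it stays at most $1/2$.

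Consider the points $sp$, with $p$ on this subarc and $1-1/(2\alpha r)\le s\le1$. They lie in $\Omega$ and have depth at most $1$. Since $p\cdot\nu\ge r$ on the boundary, they cover an area of at least

$$\frac1{4\alpha r}\cdot\frac r{2t}=\frac{\ell(\theta)}{16\alpha}.\qquad\blacksquare$$

Part (iv) gives $\Lambda'\le C_\alpha\Lambda$. It remains to prove $\Gamma\le C\Lambda'$.

*Reduction to a Fourier integral.* By Parseval's identity, the entry of $A$ in row $(\Omega,z)$ and column $(v,v+e_j)$ is

$$\int_{\mathbb R^2}F_\Omega(\xi)e^{-2\pi iz\cdot\xi}\,\psi_j(\xi)e^{2\pi iv\cdot\xi}\,d\xi,\qquad\psi_j(\xi)=\overline{\widehat{\mathbf 1_{Q_0}}(\xi)}\,(e^{2\pi i\xi_j}-1).$$

The transform of a tile is a product of two sinc functions, up to a phase. Hence $|\psi_j(\xi)|\le C\min\{|\xi|,1/|\xi|\}$.

Let $\|B\|\le1$, let $u,y$ be unit vectors, and put $\mu_\Omega=\sum_zu_{\Omega,z}^2$. At each $\xi$, the integrand is a row factor times a column factor. Applying $\|B\|\le1$ under the integral gives

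$$|u^T(A\circ B)y|\le C\int_{\mathbb R^2}\min\{|\xi|,1/|\xi|\}\Big(\sum_\Omega\mu_\Omega|F_\Omega(\xi)|^2\Big)^{1/2}d\xi.$$

By polar coordinates and Lemma 2(i), the right side is at most

$$C\int_0^\infty\min\{r,1/r\}\,\Psi(1/r)\,dr,\qquad\Psi(\eta)=\int_0^{2\pi}\Big(\sum_\Omega\mu_\Omega\big(\ell_\Omega^{(\eta)}\big)^2\Big)^{1/2}d\theta.\tag{9}$$

*Bounding $\Psi$.* Now put $H=(\sum_\Omega\mu_\Omega\ell_\Omega^2)^{1/2}\ge1$, so that $\int H\le\Lambda'$. For $\eta\ge1$, Lemma 2(ii) gives $\Psi(\eta)\le2\eta\Lambda'$.

For $\eta\le1$, let $w=(\mathcal M\sqrt H)^2$, where $\mathcal M$ is the maximal operator over arcs containing the given point. Then $\int w\le C\int H$. For any arc $J$ and any $\theta\in J$, Jensen's inequality gives

$$\frac1{w(\theta)}\le\Big(\frac1{|J|}\int_J\sqrt H\Big)^{-2}\le\frac1{|J|}\int_J\frac1H.$$

On each arc of the partition belonging to $\Omega$, Lemma 2(iii) therefore yields

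$$\int_J\frac{(\ell_\Omega^{(\eta)})^2}w\le\frac{3\sqrt\eta}{|J|^2}\int_J\frac1H\le C\sqrt\eta\int_J\frac{\ell_\Omega^2}H.$$

Sum over $J$, and then over $\Omega$ with weights $\mu_\Omega$. The right side becomes $C\sqrt\eta\int H$. By Cauchy–Schwarz,

$$\Psi(\eta)\le\Big(\int w\Big)^{1/2}\Big(C\sqrt\eta\int H\Big)^{1/2}\le C\eta^{1/4}\Lambda'.$$

Thus (9) is at most

$$C\Lambda'\Big(\int_0^1dr+\int_1^\infty r^{-5/4}dr\Big)\le C'\Lambda'.$$

Identity (2) completes the proof of Theorem 2. $\blacksquare$

### A.5 Proofs of the corollaries

**Corollary 1.** Theorems 1(a), 1(b) and 2 give the lower bound on $\rho^*$ and the statement about variances.

For the upper bound, restrict a scheme to images supported in a $2k\times2k$ corner, and to the translates that lie there. Its radius and margin are preserved. Theorems 1(c) and 2, applied with $n=2k$, give

$$\varepsilon\ge c'\Lambda\min\{\rho,(2k)^{-2}\}.$$

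If $\varepsilon<c'\Lambda/(2k)^2$, the minimum must be $\rho$. $\blacksquare$

**Corollary 2.** We first treat Laplace noise. Each region in $[0,k]^2$ has $\|\nabla a\|_2^2\le\|\nabla a\|_1\le Ck$, since only $O(k)$ tiles meet its boundary.

Now take an $\alpha$-round region with inner radius $r\asymp k$, placed away from the image border. Measure positions from its centre. At boundary points with $|p_2|\le r/2$, the inequality $p\cdot\nu\ge r$ forces $|\nu_1|\ge1/(2\alpha)$. For large $k$, the weight therefore rises from $0$ to $1$ within $O_\alpha(1)$ steps in each of at least $cr$ pixel rows. For bounded $k$, the weight is $0$ on the border and bounded below on some tile that meets the inner disc. In both cases $\|\nabla a\|_2^2\asymp k$. Each listed family contains such a region, so Lemma 1 gives the Laplace radius.

Next we compute $\Lambda'$. Suppose that $S$ consists of $m\ge3$ equally spaced atoms, each of mass $b\ge cm$. Let $d(\theta)$ be the distance to the nearest atom. An arc of half-length below $d$ contains no atom, and one of half-length below $\pi/m$ contains at most one. Hence

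$$\min\big\{1,\max\{d,\min\{1/b,\pi/m\}\}\big\}\le t_\Omega\le\max\{d,1/b\}.$$

It follows that

$$\ell\asymp\min\{b,1/d\},\qquad\int\ell\asymp m\log(2+b/m).$$

This covers the square, with $m=4$ and $b=k$, and the regular polygon, with $b\asymp k/m$.

Every pixel rectangle has $\ell\le\min\{4k,1/d\}$, where $d$ is the angle to the nearest axis. So the family of rectangles has $\Lambda'\le C\log k$. It contains the square, which gives the matching lower bound on $\Lambda$. Roundness of the other rectangles is not needed.

For the rotated squares, the integral defining $\Lambda'$ is concave in $\mu$ and invariant under cyclic shifts. Uniform $\mu$ is therefore optimal. Let $d$ be the distance to the nearest multiple of $\pi/(2m)$. The nearest orientation contributes $\asymp\min\{k,1/d\}^2$ to $\sum_\Omega\ell_\Omega^2$. The others contribute $O(\sum_{i\ge1}m^2/i^2)$, which is of no larger order. Hence

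$$\Lambda'\asymp m^{-1/2}\cdot m\int_0^{\pi/(4m)}\min\{k,1/s\}\,ds\asymp\sqrt m\log(2+k/m).$$

For the disc, $S(\theta,t)=kt$, so $\ell=\sqrt k$.

Theorem 2 now gives the table. The claims about the optimal radius follow from Theorem 1, as in Corollary 1. $\blacksquare$

**Corollary 3.** Write $S=S_\Omega$, so that $S_{k\Omega}=kS$. By differentiation of measures, $S(\theta,t)/(2t)\to R(\theta)$ as $t\to0$, for almost every $\theta$.

Fix such a $\theta$ and put $t=s/\sqrt k$, with $s>0$ fixed. Then $t\,kS(\theta,t)\to2R(\theta)s^2$. Since $tS(\theta,t)$ is nondecreasing in $t$,

$$\ell_{k\Omega}(\theta)/\sqrt k\to\sqrt{2R(\theta)},$$

including when $R(\theta)=0$.

Let $S^*(\theta)=\sup_{0<t\le1}S(\theta,t)/(2t)$. If $\ell_{k\Omega}(\theta)>2$, then $t=2/\ell_{k\Omega}(\theta)$ satisfies $t\,kS(\theta,t)>1$. In all cases, therefore,

$$\ell_{k\Omega}^2\le4+8kS^*.$$

The function $S^*$ lies in weak $L^1$, so $\sqrt{S^*}$ is integrable on the circle. Dominated convergence gives the stated limit.

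For large $k$, the region $k\Omega$ is $\alpha$-round with $\alpha$ independent of $k$. As in Corollary 2, its Laplace radius is $\asymp_\Omega\varepsilon/\sqrt k$. By Corollary 1 and Theorem 2, the ratio of the two radii is $\asymp_\Omega\sqrt k/\Lambda'$, which proves the dichotomy. $\blacksquare$
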